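# Learning Whom Referrers Recruit: Tight Worst-Case Data Requirements for Peer-Referral Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer-referral programs reach hidden populations through vouchers that participants pass to their contacts. Generative Frontier Planning (GFP) allocates a budget of $B$ vouchers using a learned model of whom each referrer recruits, compressed into a few expectations per referrer. We determine how much any planner must learn about this model when referral capacities are known and there are at most $B$ initial participants.

We construct a population with one unknown recruit distribution, supported on at most $K$ types, in which coming within $\varepsilon B$ recruits of the optimum requires $\Omega(B\min\{K,B\}/\varepsilon^2)$ recruiter–recruit records. The bound holds for $K\ge4$ and $1/B\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. The construction uses undiscounted rewards, non-Poisson capacities, and $\Theta(B)$ rounds.

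We prove a matching upper bound. In particular, with unlimited computation, $O(B^2/\varepsilon^2)$ records per type suffice for every finite covariate space. Planning can therefore require a factor of order $B$ more data than evaluating a given policy. Short summaries do not avoid this cost: for large $K$ and $B$, near-optimal planning in the same population requires $\Omega(\min\{K,B\})$ expectations, even if they are exact and chosen adaptively.

## 1 Introduction

Public health agencies often rely on social ties to find people whom clinics and surveys miss. In respondent-driven sampling (Heckathorn 1997), enrolled participants hand vouchers to peers, who enroll and receive vouchers in turn. The value of a voucher therefore depends on who redeems it and on whom that person can reach.

Pan et al. (2026) studied adaptive voucher allocation when all recruits come from one population distribution. Kong et al. (2026) let the recruit distribution depend on the referrer. Their method, GFP, learns this dependence from recruiter–recruit records and passes it to the planner through a short vector of expectations. They prove a $(1-1/e)$ guarantee for the resulting single-round objective. Their analysis takes the learned model as given, so it does not say how many records, or how many expectations, good planning requires.

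There are reasons to expect both numbers to be small. Recruitment chains evolve independently and share only the budget, which is a single number. Any fixed policy can be evaluated to accuracy $\varepsilon B$ from $O(B/\varepsilon^2)$ records per type. In tabular Markov decision processes (MDPs), the number of samples needed per state–action pair grows only logarithmically with the number of states.

We show that planning is harder than these observations suggest. Chains also interact through the order in which they spend vouchers and reveal outcomes. This allows a number of decisions proportional to $B$ to depend on separate features of one recruit distribution.

Our contributions, all for known capacities and at most $B$ initial participants, are the following:

1. We construct an undiscounted, non-Poisson instance that requires $\Omega(B\min\{K,B\}/\varepsilon^2)$ records of a single $K$-outcome distribution, for $K\ge4$ and $1/B\le\varepsilon\le\varepsilon_0$.
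2. We show that, for large $K$ and $B$, the same instance requires $\Omega(\min\{K,B\})$ exact summary coordinates.
3. We match the record bound up to a constant factor, without restricting computation. The upper bound $O(B^2/\varepsilon^2)$ per type needs no assumption on the recruit distributions.

## 2 Problem Formulation

We use the recruitment model of Kong et al. (2026), with covariates in a finite set $\mathcal X$ of *types*.

**State and action.** A state consists of the remaining budget $r$ and a frontier $\mathcal F$ of active participants. The initial state is $(B,\mathcal F_0)$, with $|\mathcal F_0|\le B$. In each round $t=0,1,\ldots$, the planner gives $k_i\ge0$ vouchers to participant $i$, subject to $\sum_i k_i\le r$. Issued vouchers are consumed whether or not they are redeemed.

**Referral dynamics.** A participant of type $x$ who holds $k$ vouchers draws a capacity $C\sim q(\cdot\mid x)$ and recruits $\min\{k,C\}$ people. Their types are drawn from $G(\cdot\mid x)$. All draws are independent, and the recruits form the next frontier.

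**Policy and objective.** Policies may be randomized and may use the entire history. Each recruit obtained in round $t$ earns $\gamma^t$, where $\gamma\in(0,1]$. We write $V_G^\pi$ for the expected reward of $\pi$ and $V_G^\star$ for the optimum.

**Records and regret.** In a *learning problem*, everything is known except $G$, which belongs to a known family $\mathcal G$. The problem has parameters $(K,U)$ if the members of $\mathcal G$ agree outside a set of at most $U$ types, and their recruit distributions at those types each have at most $K$ outcomes. Every problem has parameters $(|\mathcal X|,|\mathcal X|)$.

A learner receives $n\ge1$ independent records from $G(\cdot\mid x)$ for each type $x$ and outputs a policy $\hat\pi$. This policy may continue to learn during recruitment. The minimax regret is

$$
\mathcal R_n=\inf_{\text{learner}}\ \sup_{G\in\mathcal G}\ \bigl(V_G^\star-\mathbb E\,V_G^{\hat\pi}\bigr).
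$$

## 3 Main Results

Section 3.1 describes the hard population and states the record lower bound. Section 3.2 applies the same population to referrer summaries. Section 3.3 gives the matching upper bound. Throughout, $c_0,c_1>0$ are absolute constants.

### 3.1 Timing Interactions and the Record Lower Bound

A *hub* is a participant who can redeem every remaining voucher. In our population, the planner tries to reach a hub while wasting few vouchers on *tickets*, which are unreliable participants who occasionally recruit one.

**Matching two independent chains.** A rare recruit starts a chain that offers two chances to find a hub. The first is a free draw that usually succeeds. The second is a large batch of tickets that must be funded simultaneously.

An *agent* in another chain can, at a cost, schedule a few tickets for a fixed round. This is worthwhile only if that round lies between the draw and the batch. Earlier tickets must be funded before the planner knows that they are needed. Later tickets arrive after the batch has been paid for.

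**Many decisions from one distribution.** The planner must secure agents before it sees the rare recruit. There are $\Theta(B)$ pairs of agents, priced so that a good policy secures exactly one agent from most pairs. Which one is better depends on the unknown distribution. Only an $O(1/B)$ fraction of the records is informative, and these records are divided among $\Theta(\min\{K,B\})$ independent questions.

**Theorem 1 (Record lower bound).** *For all $B\ge c_1$ and $K\ge4$, there is a learning problem with parameters $(K,1)$, $\gamma=1$, and $O(B)$ types such that, for every $n\ge1$,*

$$
\mathcal R_n\ \ge\ c_0B\min\left\{1,\sqrt{\frac{B\min\{K,B\}}{n}}\right\}-c_1 .
$$

*Each capacity takes at most two values, and the chains last up to $\Theta(B)$ rounds.*

By comparison, a block of $B$ records per type is enough to simulate one run of any fixed policy. Averaging over $\lceil\varepsilon^{-2}\rceil$ blocks evaluates that policy with standard error at most $\varepsilon B$. Appendix A specifies the population, and Appendix B contains all proofs.

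### 3.2 Limits of Referrer Summaries

GFP represents a recruit distribution by the $d$ numbers $\mathbb E_{y\sim G(\cdot\mid x)}[e^{-h_j(y)}]$, which it refreshes as the features $h_j$ are trained. More generally, a *summary query* chooses a type $x$ and a function $f:\mathcal X\to\mathbb R$, and returns $\mathbb E_{y\sim G(\cdot\mid x)}[f(y)]$ exactly.

**Theorem 2 (Summary lower bound).** *Let $B,K\ge c_1$. In the problem of Theorem 1, suppose that a learner's only access to $G$ before recruitment is through at most $c_0\min\{K,B\}$ summary queries. Then its worst-case expected regret is at least $c_0B$, even if its queries are randomized and adaptive.*

Consider GFP with exact summaries and training states chosen independently of $G$. If it computes $d$ summaries $\tau$ times, then near-optimal planning requires $d\tau=\Omega(\min\{K,B\})$. Changing the value network or the allocation routine does not remove this requirement. For $K\le B$, the order is tight on this problem, since $K$ queries identify the unknown distribution.

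### 3.3 A Matching Upper Bound

When $K$ and $U$ are small, it suffices to plan optimally in the empirical model. When $K$ is large, the recruit distributions cannot be estimated accurately, and a different argument is needed.

All allocations in one run can be written using $3B$ bits. Hence the actions of a planner who knows $G$ reveal only $O(B)$ bits about $G$. We show that, for a suitable sample size at most $n$, these actions carry on average only $O(B/n)$ further information about each recruit. A Bayesian learner can therefore imitate the informed planner through all $B$ recruits with total divergence $O(B^2/n)$. Minimax duality then removes the prior.

**Theorem 3 (Record upper bound).** *For every learning problem with parameters $(K,U)$ and every $\gamma\in(0,1]$,*

$$
\mathcal R_n\ \le\ 2B\sqrt{\frac{B\min\{K+\ln U,\ B\}}{n}} .
$$

The learner in this theorem need not be computationally efficient.

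Suppose that $K\ge4$, that $1/B\le\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$, and that either $\ln U\le K$ or $K\ge B$. By Theorems 1 and 3, the worst-case number of records per type needed for regret $\varepsilon B$ is

$$
\Theta\!\left(\frac{B\min\{K,B\}}{\varepsilon^2}\right).
$$

## 4 Related Work

**Adaptive peer-referral recruitment.** Kong et al. (2026) introduced the model and the summaries studied here. Pan et al. (2026) bound the loss of their planner in terms of total variation errors, under referrer-independent arrivals. Weltz et al. (2025) learn coupon strategies online using a branching-process working model. Neoh et al. (2026) study a single round with privately known referrer types. We know of no earlier minimax sample bound for the referrer-conditioned model.

**Learning from a generative model.** Tabular MDPs can be solved with far fewer samples than are needed to estimate their transitions (Azar, Munos, and Kappen 2013; Agarwal, Kakade, and Yang 2020). In Theorem 1, the linear dependence on support size returns until $K$ reaches $B$. Sparse sampling avoids dependence on the state space by drawing fresh samples throughout an exponentially large tree (Kearns, Mansour, and Ng 2002). Results for factored and weakly coupled MDPs concern a fixed collection of components (Tian, Qian, and Sra 2020; Wu et al. 2026).

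**Information-theoretic tools.** The last step of Theorem 1 is the method of Assouad (1983). Theorem 2 uses a truncated Gaussian prior against adaptive linear measurements, following Heinrich (1992). Theorem 3 adapts the telescoping argument known as pinning or correlation rounding (Montanari 2008; Raghavendra and Tan 2012). It also uses the reduction from minimax to Bayesian regret, as in Bubeck et al. (2015). The error that it controls comes from treating one's own actions as evidence, a problem discussed by Ortega et al. (2021).

## 5 Conclusion and Path Forward

With known capacities and at most $B$ initial participants, the worst-case data requirement per type is quadratic in the budget at any sufficiently small fixed accuracy. No bounded number of summary queries supports near-optimal planning in all populations.

The lower bounds describe growth rates. Their constants are far too small to say anything about the experiments of Kong et al. at $B=200$. It remains open whether Poisson capacities, a fixed discount factor, or a small number of rounds reduce the rates. Our construction shows that a better guarantee must use some restriction on the problem.

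## 6 Ethical Considerations

This work uses no participant data. Referral records can reveal sensitive relationships, and a worst-case bound on an artificial population is not a reason to collect more of them.

## Appendix A: The Hard Population

**Parameters.** Fix a sufficiently large integer $m$, then a sufficiently large constant $\mu$, and then let $B$ be large. Set

$$
\rho=\tfrac14e^{-m/5},\quad z=\lceil4\rho B\rceil,\quad b=10m\rho z,\quad W=\frac{m\rho z}{20},\quad \kappa=10^{-3},\quad B_0=\lfloor B/8\rfloor .
$$

Let $J\sim\mathrm{Bin}(B_0,\mu/B_0)$ and $p_j=\mathbb P(J=j)$. We have $p_1\to\mu e^{-\mu}$, $\mathbb E\rho^J\le e^{-\mu(1-\rho)}$, $p_0/p_1\le1/\mu$, and $W/B\ge m\rho^2/5$. We can therefore choose $\mu$ so that, for all large $B$,

$$
p_1\le10^{-5},\qquad \mathbb E\rho^J\le10^{-5},\qquad p_0B\le p_1W/40. \tag{1}
$$

Put $D_0=\lceil500p_1W\rceil$ and $N=\min\{\lfloor K/2\rfloor-1,D_0\}$. Let $D$ be the least multiple of $N$ that is at least $D_0$, and set $w=p_1W/(2D)$. Then $D=\Theta(B)$, $N=\Theta(\min\{K,B\})$, and

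$$
\tfrac1{4000}\le w\le\tfrac1{1000},\qquad 6D+m+2\le z,\qquad mz\le B/10. \tag{2}
$$

Divide $\{1,\ldots,D\}$ into $N$ equal groups, and let $g(i)$ be the group of $i$.

**Types.** The initial frontier contains one source and the $2D$ options $(i,\pm)$, $1\le i\le D$. The two options with index $i$ form *pair $i$*.

| Type | Capacity | Each recruit is |
|---|---|---|
| inert | $0$ | (none) |
| hub | $B$ | inert |
| ticket | $z$ with probability $1/2$, else $0$ | a hub with probability $1/z$, else inert |
| option $(i,\pm)$ | $1$ with probability $1-w$, else $0$ | holder $(i,\pm)$ |
| holder $(i,\pm)$ | $1$ | agent $(i,\pm)$ |
| agent $(i,\pm)$ | $B$ with probability $1-1/m$, else $0$ | the head of a line with probability $1/b$, else inert |
| source | $B_0$ | a scout with probability $\mu/B_0$, else inert |
| scout | $1$ | a lead |

A *line* is a chain of capacity-one participants, each of whom recruits the next. The last member of an agent's line recruits one ticket.

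A *lead* is the head of a line with two modifications. One member, the *draw*, recruits a hub with probability $1-\rho$ and the next member otherwise. The last member has capacity $m$ and recruits tickets, which form the *batch*.

**Timing.** Agents and leads are active in round 2. Leads have labels $(i,+)$, $(i,-)$, or $(i,0)$. Line lengths are chosen so that the following participants are active in the rounds shown.

| Label | Lead's draw | Agent's tickets | Lead's batch |
|---|---|---|---|
| $(i,+)$ | $6i$ | $6i+1$ | $6i+2$ |
| $(i,-)$ | $6i+3$ | $6i+4$ | $6i+5$ |
| $(i,0)$ | $6i$ | (no such agent) | $6i+5$ |

An agent *fits* a lead if its tickets fall between that lead's draw and batch. Thus agent $(i,\pm)$ fits exactly the lead with the same label and lead $(i,0)$.

The *backlog* of a line is the sum of its members' capacities. By (2), it is at most $z$. A line member's type needs to record only the remainder of its line, so there are $O(D)$ types in total.

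**The unknown distribution.** The parameter is $\xi\in[-1,1]^N$. A scout has label $0$ with probability $1-\kappa$ and label $(g,\pm)$ with probability $\kappa(1\pm\xi_g)/(2N)$. Scout $0$ recruits lead $(i,0)$ for a uniform $i$. Scout $(g,\pm)$ recruits lead $(i,\pm)$ for a uniform $i$ in group $g$. The label of a lead therefore satisfies

$$
\mathbb P(i,0)=\frac{1-\kappa}{D},\qquad \mathbb P(i,\pm)=\frac{\kappa(1\pm\xi_{g(i)})}{2D}. \tag{3}
$$

Only the source's recruit distribution depends on $\xi$. It has at most $2N+2\le K$ outcomes.

## Appendix B: Proofs

In Sections B.1–B.5, $\gamma=1$. The *loss* of a policy is its budget minus its expected reward. It counts vouchers that are wasted or never issued. Once a hub is present, no further loss is necessary.

The optimal value is nondecreasing in the budget and in the frontier. One extra unit of budget increases it by at most one, since a policy can withhold its last voucher. Consequently, issuing an available voucher that is certain to be redeemed never hurts.

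### B.1 An Exact Formula for the Loss

A ticket given $s\le z$ vouchers wastes $s/2$ in expectation. It recruits no hub with probability

$$
u(s)=\tfrac12\bigl(1+(1-1/z)^s\bigr).
$$

Let $\mathcal L$ be the set of nondecreasing, 1-Lipschitz functions on the integers $r\le B$ that vanish for $r\le0$. Write $|s|$ for the sum of a vector's entries, and define

$$
(T_t\varphi)(r)=\min_{s\in\{0,\ldots,z\}^t}\Bigl\{\frac{|s|}2+\varphi(r-|s|)\prod_{l=1}^tu(s_l)\Bigr\}.
$$

The operator $T_t$ preserves $\mathcal L$ and does not increase Lipschitz constants. Put $\varphi_0(r)=r_+=\max\{r,0\}$ and $Z=T_m\varphi_0$.

The *schedule* $\sigma$ of a collection of lines lists their draws and groups of simultaneous tickets in time order. To define $\varphi_\sigma$, start from $\varphi_0$ and go backward through $\sigma$. Apply $T_t$ for each group of $t$ tickets, and multiply by $\rho$ for each draw.

**Lemma 1.** *At the start of round 2, with budget $r$, a multiset $\Lambda$ of leads, and a set $S$ of agents, the optimal remaining loss is*

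$$
L(r,\Lambda,S)=\min_{s\in\{0,\ldots,B\}^S}\Bigl\{\frac{|s|}m+\mathbb E\,\varphi_\sigma(r-|s|-\beta)\Bigr\}. \tag{4}
$$

*Here $\sigma$ and $\beta$ are the schedule and total backlog of the leads and of the random lines created by $s$. Some minimizer has $|s|\le B$.*

*Proof.* Consider an auxiliary game in which lines advance automatically and their backlog is deducted from the budget in advance. The player funds only agents and tickets, may overspend, and pays one for each wasted voucher. The game stops at the first hub. If no hub appears, the player also pays the positive part of the final budget. Backward induction shows that the value of this game is the right side of (4).

The game has an optimal strategy that never spends beyond its current net budget, because the continuation cost is already zero when that budget reaches zero. Follow this strategy in the real process. Fund all line members while the budget lasts, and give the entire remainder to the first hub. If the backlog exceeds the budget, the lines or a hub absorb the remainder without waste. Otherwise, every prescribed payment is feasible. The real loss therefore equals the cost of the game.

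Conversely, simulate any real policy in the game with the same randomness, capping each ticket at $z$ vouchers. The game finds a hub no later than the real process, and it wastes no more vouchers on agents and tickets. If the game finds no hub, at most $\beta$ of the real policy's other vouchers are redeemed. The real policy then also loses at least the game's final payment. ∎

**Lemma 2.** *For $\varphi,\psi\in\mathcal L$ and integers $t,j\ge0$:*

1. *$2^{-t}\varphi\le T_t\varphi\le\varphi$. If $\varphi\ge\psi-a$ for a constant $a\ge0$, then $T_t\varphi\ge T_t\psi-a$.*
2. *$T_t(\rho\varphi)=\rho\varphi$.*
3. *$T_m(2^{-j}\varphi_0)\ge Z-4jz$.*
4. *$Z\le mz$, and $Z(r)\ge mz/20$ for $r\ge B/2$.*

*Proof.* **Part 1.** Taking $s=0$ gives the upper bound. For $t\ge1$, since $u\ge1/2$, the objective is at least $2^{-t}(|s|+\varphi(r-|s|))\ge2^{-t}\varphi(r)$. The last claim follows from $0\le\prod_lu(s_l)\le1$.

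**Part 2.** We have $\prod_lu(s_l)\ge1-|s|/(2z)$ and $\rho\varphi\le\rho B\le z/4$. The objective is thus at least

$$
\rho\varphi(r)+|s|\bigl(\tfrac12-\rho-\tfrac18\bigr)\ge\rho\varphi(r).
$$

**Part 3.** Assume $j\ge1$. For large $z$, we have $u(z)\le0.69$ and $0.80\le u(z/2)\le0.81$. Take a minimizer for the left side, and call an entry *low* if it is at most $z/2$.

If there are at least $5j$ low entries, raise $5j$ of them to $z$. This multiplies the product by at most $(0.69/0.80)^{5j}\le2^{-j}$. Otherwise, raise all low entries to $z$. The product is then at most $0.81^m\le4\rho\le z/B$.

In both cases, the first term grows by at most $5jz/2$. Using the new vector in the definition of $Z$ gives $Z\le T_m(2^{-j}\varphi_0)+5jz/2+z$.

**Part 4.** Funding all tickets fully gives $Z\le mz/2+z\le mz$. For the lower bound, the first term suffices if $|s|\ge mz/10$. Otherwise, $r-|s|\ge B/4$. Since $u(s)\ge(1-1/z)^{s/2}\ge e^{-s/z}$, the second term is at least

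$$
e^{-m/10}B/4\ge e^{m/10}z/8\ge mz/20. \qquad ∎
$$

### B.2 Only Fitting Agents Help

**Lemma 3.** *Let $J=|\Lambda|$. There is an absolute constant $c_2$ such that:*

1. *$L$ is nonincreasing in $S$. It is nondecreasing and $\rho^J$-Lipschitz in $r$.*
2. *If $J\ge2$, then $L$ does not depend on $S$. If $J=1$, removing the agents that do not fit the lead leaves $L$ unchanged.*
3. *Let $J=1$ and $r\ge0.6B$. If no agent fits, then $W\le L\le20W$. If some agent fits, then $L\le W/100$.*
4. *Each of the following operations changes $L$ by at most $c_2$:*
   - *for $J=0$, reversing the signs of any set of agents whose partners are absent from $S$;*
   - *for one lead, either alone or with one fitting agent, reversing all signs, with label $0$ left fixed.*

*Proof.* **Part 1.** This follows from (4), since each draw multiplies the Lipschitz constant by $\rho$.

**Part 2.** Suppose $J\ge2$. Every $\varphi_\sigma$ is $\rho^2$-Lipschitz and at most $\rho^2B$. The agents create a line with probability at most $|s|/b$. Replacing $s$ by zero therefore raises the expectation in (4) by at most

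$$
\rho^2|s|+\rho^2B|s|/b\le\bigl(\rho^2+\tfrac1{40m}\bigr)|s|\le|s|/m .
$$

The first term falls by $|s|/m$, so $s=0$ is optimal.

Now suppose $J=1$. Let the nonfitting agents receive $s'$ vouchers in total and create $j$ lines, so that $\mathbb Ej\le s'/b$. Let $\sigma'$ be the schedule without these lines. Their tickets come either before the draw or after the batch. The early tickets have no effect, by Lemma 2(2). For the late tickets, Lemma 2(1) and 2(3) give

$$
\varphi_\sigma\ge\varphi_{\sigma'}-4\rho jz .
$$

Withholding the $s'$ vouchers also raises the argument of $\varphi_{\sigma'}$ by at most $s'+jz$. The expectation in (4) thus rises by at most

$$
\rho s'+5\rho z\,s'/b=\bigl(\rho+\tfrac1{2m}\bigr)s'\le s'/m,
$$

which is again offset by the first term.

**Part 3.** If no agent fits, then $L=\rho Z(r-\beta)$ with $\beta\le z\le B/10$, and Lemma 2(4) applies.

Otherwise, give one fitting agent $\lfloor b\sqrt m\rfloor\le B$ vouchers. The number $t$ of lines it creates satisfies $\mathbb Et\le\sqrt m$ and

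$$
\mathbb E\,0.69^t\le1/m+e^{-0.3\sqrt m}\le2/m .
$$

Funding the $t$ tickets fully gives $\varphi_\sigma=\rho T_tZ\le\rho(tz/2+0.69^tmz)$. Hence, for large $m$,

$$
L\le\rho z\bigl(10\sqrt m+\sqrt m/2+2\bigr)\le W/100 .
$$

**Part 4.** Use the same allocation, with $|s|\le B$, before and after the reversal. The order and coincidences of events are preserved, so $\varphi_\sigma$ is unchanged. Each backlog changes by at most 3. The expected number of lines, including the lead, is at most $1+B/b\le1+1/(40m\rho^2)$. We may take $c_2$ to be three times this constant. ∎

### B.3 The Regret of the First Allocation

Let $A$ be the set of options that receive a voucher in round 0. Given $A$, it is optimal to give each of them exactly one voucher, to give the source $B_0$, and to fund all scouts and holders in round 1. The least possible loss is therefore

$$
\Psi_\xi(A)=w|A|+\mathbb E\,L(R,\Lambda,S),\qquad R=B-B_0-|A|-J-|S| .
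$$

Here $S$ retains each member of $A$ independently with probability $1-w$, and $\Lambda$ consists of $J$ independent leads with law (3). By (2), $R\ge0.6B$ always holds.

Any policy that starts with $A$ has regret at least

$$
\Delta_\xi(A)=\Psi_\xi(A)-\min_{A'}\Psi_\xi(A')\ge0 .
$$

Put $a_i=\pm1$ if $(i,\pm)$ is the only option of pair $i$ in $A$. Put $a_i=0$ if $A$ contains both options or neither.

**Lemma 4.** *If more than $D/8$ of the $a_i$ are zero, then $\Delta_\xi(A)\ge wD/20$. For every $A$,*

$$
\Delta_\xi(A)\ge\kappa w\sum_{i=1}^D\bigl(-a_i\xi_{g(i)}\bigr)_+-2c_2 .
$$

*Proof.* Recall that $p_1W/D=2w$.

**Empty and full pairs.** By (1), the contribution of the event $J=0$ to $\mathbb EL$ lies in $[0,wD/20]$. Let $\Psi^+$ denote the rest of $\Psi_\xi$. At a fixed value of $R$, Lemma 3(2) shows that changing pair $i$ affects the expectation in $\Psi^+$ only when there is exactly one lead and its index is $i$. This event has probability $p_1/D$.

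Adding an option to an empty pair costs $w$. It also lowers $R$, which cannot increase $L$. If the option succeeds and the only lead is $(i,0)$, it saves at least $0.99W$. Thus $\Psi^+$ falls by at least

$$
2w(1-\kappa)(1-w)(0.99)-w\ge0.8w .
$$

Removing an option from a full pair saves $w$. It raises $R$ by at most 2, at a cost of at most $2\mathbb E\rho^J\le0.1w$. The remaining option supplies a fitting agent except with conditional probability at most $\kappa+w$. The further cost is therefore at most

$$
\frac{p_1}D\Bigl(\frac W{100}+20W(\kappa+w)\Bigr)\le0.1w .
$$

Again $\Psi^+$ falls by at least $0.8w$. Repairing more than $D/8$ pairs lowers $\Psi^+$ by at least $wD/10$, and hence lowers $\Psi_\xi$ by at least $wD/20$.

**Wrong signs.** Reverse the chosen option in every pair with $a_i\xi_{g(i)}<0$. Couple each new option's success with that of the old one, so that $R$ is unchanged. The loss is unchanged when $J\ge2$, and it changes by at most $c_2$ when $J=0$.

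When $J=1$, the loss can change only if the lead's index is that of a reversed pair whose option succeeded. Condition on this index $i$ and on $R$. By symmetry, assume that $x=\xi_{g(i)}>0$.

Let $\Gamma_\pm$ be the reduction in loss that agent $(i,\pm)$ provides for lead $(i,\pm)$. Lemma 3 gives $\Gamma_\pm\ge0.99W$ and $|\Gamma_+-\Gamma_-|\le2c_2$. For lead $(i,0)$, the reversal costs at most $c_2$. The conditional saving is thus at least

$$
\frac\kappa2\bigl[(1+x)\Gamma_+-(1-x)\Gamma_-\bigr]-(1-\kappa)c_2\ \ge\ 0.99\kappa xW-c_2 .
$$

Multiply by $p_1(1-w)/D$, sum over the reversed pairs, and subtract the change for $J=0$. ∎

### B.4 Proof of Theorem 1

Put $p=\mu\kappa/(2NB_0)$ and $\delta=\min\{1/2,(16pn)^{-1/2}\}$. Draw $\xi$ uniformly from $\{-\delta,\delta\}^N$.

Reversing one coordinate of $\xi$ exchanges two probabilities $p(1\pm\delta)$ in the source's recruit distribution. The Kullback–Leibler divergence between the two resulting data distributions is

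$$
2np\delta\ln\frac{1+\delta}{1-\delta}\le8np\delta^2\le\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The set $A$ is chosen before any recruitment is observed. Every learner therefore has $\mathbb P(a_i\ne\operatorname{sign}\xi_{g(i)})\ge1/4$ for each $i$.

Let $Y$ count these disagreements, so that $\mathbb EY\ge D/4$. Whether or not more than $D/8$ of the $a_i$ vanish, Lemma 4 gives

$$
\Delta_\xi(A)\ge\kappa w\delta\,(Y-D/8)-2c_2 .
$$

The expected regret is at least $\kappa w\delta D/8-2c_2$. The theorem follows because $w=\Theta(1)$, $D=\Theta(B)$, and $1/p=\Theta(B\min\{K,B\})$. ∎

### B.5 Proof of Theorem 2

Each summary is an affine function of $\xi$. Fix the learner's internal randomness, and suppose that it makes at most $N/400$ queries. By orthogonalizing and padding, we may assume that it observes exactly $\lfloor N/400\rfloor$ adaptively chosen orthonormal linear measurements. Extend the learner arbitrarily to answers arising from any $\xi\in\mathbb R^N$.

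First let $\xi\sim\mathcal N(0,\eta^2I)$ with $\eta=1/5$. The answer vector $y$ has independent $\mathcal N(0,\eta^2)$ entries. Given $y$, the component $\xi^\perp$ orthogonal to the measurements is a centered Gaussian with variance $\eta^2$ in each remaining direction.

Let $v_g$ be the average of $a_i$ over group $g$. The vector $v$ is determined by $y$, and $\|v\|_2\le\sqrt N$. By Gaussian concentration, the following all hold except with probability at most $4e^{-N/1000}$:

$$
\|y\|_2\le0.1\eta\sqrt N,\quad \langle v,\xi^\perp\rangle\le0.1\eta N,\quad \|\xi\|_1\ge0.75\eta N,\quad \|\xi\|_2\le1.1\eta\sqrt N. \tag{5}
$$

Now condition the prior on $[-1,1]^N$. This event has probability at least $(1-2e^{-12.5})^N\ge e^{-N/2000}$. For large $N$, the bounds (5) therefore still hold with probability at least $1/2$.

Suppose that (5) holds. Its first two bounds give

$$
\frac1D\sum_ia_i\xi_{g(i)}=\frac{\langle v,\xi\rangle}N\le0.2\eta .
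$$

If at most $D/8$ of the $a_i$ vanish, its last two bounds and Cauchy–Schwarz give

$$
\frac1D\sum_i|a_i\xi_{g(i)}|\ge0.75\eta-\frac{1.1\eta}{\sqrt8}\ge0.36\eta .
$$

In that case, $\sum_i(-a_i\xi_{g(i)})_+\ge0.08\eta D$. Whichever case of Lemma 4 applies, $\Delta_\xi(A)=\Omega(B)$ for large $B$. Since $\Delta_\xi(A)\ge0$ always, averaging over the prior and the learner's randomness proves the theorem. ∎

### B.6 Proof of Theorem 3

**The bound in terms of $K$ and $U$.** We use Theorem I.3 of Agrawal (2020). If $\hat P$ is the empirical distribution of $n$ independent samples from a distribution $P$ on $K$ points, then for $0\le t<n$,

$$
\mathbb E\exp\bigl(t\,\mathrm{KL}(\hat P\|P)\bigr)\le(1-t/n)^{-(K-1)} .
$$

Let $M$ be the largest such divergence among the unknown recruit distributions. Taking $t=n/2$ gives $\mathbb Ee^{nM/2}\le U2^{K-1}$, and hence $\mathbb EM\le2(K+\ln U)/n$.

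A run contains at most $B$ recruits. For every policy, the divergence from its history law in the empirical model to its true history law is therefore at most $BM$. Rewards lie in $[0,B]$, so by Pinsker's inequality its two values differ by at most $B\sqrt{BM/2}$. An optimal policy for the empirical model thus has expected regret at most $2B\sqrt{B(K+\ln U)/n}$.

**Reduction to a prior.** It remains to prove $\mathcal R_n\le2B^2/\sqrt n$. There are finitely many datasets and histories, and hence finitely many deterministic learners. By the minimax theorem, it suffices to bound the Bayesian regret for each finitely supported prior $\nu$ on $\mathcal G$. For each $G$, fix a deterministic optimal policy $\pi_G$.

Record each round as its allocation, then its referral counts, and then its recruit types one at a time. Under $G$ and $\pi_G$, a prefix $h$ has probability

$$
I_G(h)\,\chi(h)\,\lambda_G(h).
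$$

Here $I_G(h)$ indicates that the allocations agree with $\pi_G$. The factor $\chi(h)$ is the product of the count probabilities, and $\lambda_G(h)$ is the product of the recruit-type probabilities.

**Imitating the informed planner.** Let $\mathcal D_t$ consist of the first $t$ records of each type. Define two distributions on $\mathcal G$:

$$
\nu^+_{t,h}(G)\propto\nu(G\mid\mathcal D_t)\,\lambda_G(h)\,I_G(h),\qquad
\nu^-_{t,h}(G)\propto\nu(G\mid\mathcal D_t)\,\lambda_G(h).
$$

At each decision, learner $t$ samples $G'\sim\nu^+_{t,h}$ and takes the action of $\pi_{G'}$. It acts arbitrarily if this distribution is undefined.

Given $\mathcal D_t$, let $P_t$ and $Q_t$ be the history laws of the informed planner and of learner $t$, averaged over $G$. After any prefix possible under $P_t$, they have the same conditional laws for allocations and counts. They differ only in the law of the next recruit. The posterior of $G$ is $\nu^+_{t,h}$ under $P_t$. It is $\nu^-_{t,h}$ under $Q_t$, because the learner's own actions provide no new evidence.

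Let $h_j$ be the informed planner's prefix just before the type of its $j$th recruit is revealed, and let $x_j$ be the type of that recruit's referrer. Quantities indexed by $j$ are zero on runs with fewer than $j$ recruits. The chain rule gives

$$
\mathbb E\,\mathrm{KL}(P_t\|Q_t)=\sum_{j=1}^Be_j(t),
$$

where

$$
e_j(t)=\mathbb E\,\mathrm{KL}\Bigl(\sum_G\nu^+_{t,h_j}(G)\,G(\cdot\mid x_j)\ \Big\|\ \sum_G\nu^-_{t,h_j}(G)\,G(\cdot\mid x_j)\Bigr).
$$

**Telescoping over the sample size.** Put

$$
\Phi_j(t)=\mathbb E\,\mathrm{KL}\bigl(\nu^+_{t,h_j}\,\|\,\nu^-_{t,h_j}\bigr)\ge0 .
$$

Condition on $(\mathcal D_t,h_j)$, and let $Y$ contain one new record of every type. The two joint laws of $(G,Y)$ with marginals $\nu^\pm_{t,h_j}$ have the same divergence as these marginals. Apply the chain rule, revealing $Y$ first. The actual conditional law of $(G,Y)$ is the one with marginal $\nu^+_{t,h_j}$, and conditioning on $Y$ turns $\nu^\pm_{t,h_j}$ into $\nu^\pm_{t+1,h_j}$.

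It follows that $\Phi_j(t)-\Phi_j(t+1)$ is the expected divergence between the two laws of $Y$. Keeping only the coordinate $x_j$ cannot increase this divergence, so

$$
e_j(t)\le\Phi_j(t)-\Phi_j(t+1). \tag{6}
$$

**Counting allocations.** Encode a participant's allocation $k$ as $1^k0$. A run has at most $B$ vouchers and $2B$ participants, so its allocations fit in a string of $3B$ bits. Each such string defines a policy that reads allocations in order and stops if they become infeasible.

For a fixed string, the possible values $h$ of $h_j$ that agree with it describe disjoint events of probability $\chi(h)\lambda_G(h)$. Summing over strings gives $\sum_h\chi(h)\lambda_G(h)\le8^B$ for every $G$.

Let $P^+(h)=\mathbb E_\nu[I_G(h)\chi(h)\lambda_G(h)]$ and $P^-(h)=\mathbb E_\nu[\chi(h)\lambda_G(h)]$. The distribution $\nu^+_{0,h}$ is $\nu^-_{0,h}$ conditioned on $I_G(h)=1$. By Jensen's inequality,

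$$
\Phi_j(0)=\sum_hP^+(h)\ln\frac{P^-(h)}{P^+(h)}\le\ln\Bigl(1+\sum_hP^-(h)\Bigr)\le\ln(1+8^B)\le3B .
$$

Sum (6) over $1\le j\le B$ and $0\le t\le n$. Some $t\le n$ then satisfies

$$
\mathbb E\,\mathrm{KL}(P_t\|Q_t)\le\frac{3B^2}{n+1}.
$$

The reward is a function of the history with values in $[0,B]$. By Pinsker's and Jensen's inequalities, the Bayesian regret of learner $t$ is at most

$$
B\sqrt{\frac{3B^2}{2(n+1)}}\le\frac{2B^2}{\sqrt n}. \qquad ∎
$$
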